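# A short convergence proof for a projective splitting algorithm for pseudomonotone mixed variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Xia and Zou that every infinite run of their projective splitting algorithm converges weakly to a solution of a generalized mixed variational inequality in a Hilbert space. The problem is assumed solvable, the function $f$ is convex, lower semicontinuous and finite on the feasible set, and the parameters obey the original bounds. The mapping $T$ is pseudomonotone with respect to $f$ and weakly upper semicontinuous, with nonempty weakly compact convex values. The proof rests on one distance estimate and on the observation that the elements of $T$ chosen by the algorithm tend to zero in norm. The original proximal step can be unsolvable, so we also treat a relaxed step that is always solvable under these assumptions. One application of Mazur's lemma extends the convergence proof to that case.

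**Mathematics Subject Classification:** 47J20; 47J25; 90C25.

**Keywords:** mixed variational inequality, projective splitting, pseudomonotone mapping, Mazur's lemma

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $X\subset H$ is nonempty, closed and convex, and $f:H\to(-\infty,+\infty]$ is convex, lower semicontinuous and finite on $X$. Given $T:X\to2^H$ with nonempty values, the generalized mixed variational inequality asks for $x^*\in X$ and $w^*\in T(x^*)$ with

$$\langle w^*,y-x^*\rangle+f(y)-f(x^*)\ge0,\qquad\forall y\in X. \tag{1.1}$$

We write $S$ for the set of such points $x^*$. Convex minimization ($T=0$) and the classical variational inequality ($f=0$, $T$ single-valued) are special cases.

For maximal monotone operators, Solodov and Svaiter [1,2] combined an inexact proximal step with a projection onto a separating hyperplane. Xia and Huang [3,4] studied such methods for pseudomonotone set-valued mappings. Xia and Zou [5] proposed a splitting version for (1.1), and their main result [5, Theorems 5.1–5.4] is that it stops at a solution or converges weakly to one. They assume that $S\neq\emptyset$, that $X\subset\operatorname{int}\operatorname{dom}f$, and that the parameters are suitably bounded. They take $T$ pseudomonotone with respect to $f$ and weakly upper semicontinuous, with weakly compact convex values.

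The difficulty in results of this kind is to show that weak accumulation points are solutions, because the inner product of two weakly convergent sequences need not converge to the inner product of the limits. The proof in [5] appeals to a semicontinuity theorem for marginal functions and then, implicitly, to a minimax theorem. The first appeal is not justified in infinite dimensions (Remark 5.2). For single-valued $T$ and $f=0$, Vuong [6] and Boţ, Csetnek and Vuong [7] instead perturb the test point and apply Minty's lemma. The perturbed point may leave $X$, and [7] accordingly assumes pseudomonotonicity on all of $H$.

Our convergence proof uses none of these tools. The proximal step of [5] consists of two equations. Their sum gives a distance estimate of the kind used in [1,2,5]. Their difference then shows that the chosen elements $w^k\in T(x^k)$ tend to zero in norm, which makes the passage to the limit immediate. Proposition 2.1, Theorem 4.1 and Theorem 5.1 form the whole proof. They need neither the interiority condition nor the upper bound on the proximal parameters imposed in [5].

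The two equations together are restrictive: they can have no admissible solution, contrary to [5, Theorem 3.1] (Example 3.1). We therefore also consider the algorithm that retains only their sum. Under the same assumptions its step is always solvable (Theorem 3.1), and it converges in the same sense (Theorem 5.2). The only additional ingredient for convergence is Lemma 2.1, which replaces the iterates by convex combinations that converge in norm.

## 2 Preliminaries

Weak convergence is written $\rightharpoonup$. Let $\psi_X$ be the indicator function of $X$. For $x\in X$, the relation $g\in\partial(f+\psi_X)(x)$ means that $f(y)-f(x)\ge\langle g,y-x\rangle$ for all $y\in X$.

Mazur's lemma states that the weak limit of a sequence belongs to the norm closure of its convex hull. In particular, $X$ is weakly sequentially closed and $f$ is weakly sequentially lower semicontinuous.

**Definition 2.1.** The mapping $T$ is called

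(i) *pseudomonotone with respect to $f$* if, whenever $x,y\in X$, $u\in T(x)$ and $w\in T(y)$,

$$\langle u,y-x\rangle+f(y)-f(x)\ge0\ \Longrightarrow\ \langle w,y-x\rangle+f(y)-f(x)\ge0;$$

(ii) *weakly upper semicontinuous* if $\{x\in X:T(x)\subset U\}$ is relatively weakly open in $X$ for every weakly open $U\subset H$.

The next fact is standard.

**Proposition 2.1.** Let $T$ be weakly upper semicontinuous with weakly compact convex values. If $x^k\rightharpoonup x$ in $X$ and $w^k\in T(x^k)$, then a subsequence of $\{w^k\}$ converges weakly to a point of $T(x)$.

*Proof.* An open half-space containing $T(x)$ contains $w^k$ for all large $k$. Hence

$$\limsup_k\,\langle w^k,e\rangle\le\max_{u\in T(x)}\langle u,e\rangle,\qquad\forall e\in H.$$

By the uniform boundedness principle $\{w^k\}$ is bounded, so it has a weakly convergent subsequence. By the displayed inequality, the limit cannot be strictly separated from the closed convex set $T(x)$, so it lies in $T(x)$. ∎

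The following lemma is needed only for the relaxed algorithm.

**Lemma 2.1.** In the setting of Proposition 2.1, suppose also that $T$ is pseudomonotone with respect to $f$. Then there is $w\in T(x)$ such that

$$\langle w,y-x\rangle+f(y)-f(x)\ge\liminf_k\,[\langle w^k,y-x^k\rangle+f(y)-f(x^k)],\qquad\forall y\in X.$$

*Proof.* Passing to a subsequence cannot decrease the right side, so we may assume that $w^k\rightharpoonup w\in T(x)$. By Mazur's lemma there are finite convex combinations $p^n=\sum_{k\ge n}\theta_{nk}x^k\in X$ with $p^n\to x$ in norm. Choose $u^n\in T(p^n)$. Convexity of $f$ gives

$$\sum_{k\ge n}\theta_{nk}\,[\langle u^n,x^k-p^n\rangle+f(x^k)-f(p^n)]\ge0,$$

so the bracket is nonnegative for some $k=k_n\ge n$. By pseudomonotonicity it remains nonnegative when $u^n$ is replaced by $w^{k_n}$. Equivalently, for every $y\in X$,

$$\langle w^{k_n},y-p^n\rangle+f(y)-f(p^n)\ge\langle w^{k_n},y-x^{k_n}\rangle+f(y)-f(x^{k_n}).$$

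Let $n\to\infty$. The inner product on the left tends to $\langle w,y-x\rangle$, since $w^{k_n}\rightharpoonup w$ and $p^n\to x$ in norm. As $\liminf_nf(p^n)\ge f(x)$, the assertion follows. ∎

The choice of $k_n$ is the familiar argument that a pseudomonotone mapping is properly quasimonotone in the sense of Daniilidis and Hadjisavvas [8]. For single-valued $T$ and $f=0$, the conclusion of the lemma is the property called Ky Fan hemicontinuity (see [9]).

## 3 Projective splitting method

Fix $\sigma\in[0,1)$ and parameters $\lambda_k>0$ and $\alpha_k,\rho_k\in(0,2)$. For the vectors produced below, we abbreviate

$$v^k=g^k+w^k,\qquad d^k=z^k-x^k,\qquad t_k=\alpha_k/\lambda_k.$$

With its two equations solved for $g^k$ and $w^k$, the method of [5] reads as follows.

**Algorithm 3.1** (Xia and Zou).

*Step 0.* Start from $z^0\in X$, with $k=0$.

*Step 1.* Find $x^k\in X$, $g^k\in\partial(f+\psi_X)(x^k)$, $w^k\in T(x^k)$ and $\xi^k\in H$ with

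$$g^k=\xi^k+\frac{d^k}{\lambda_k},\qquad w^k=\xi^k-(1-\alpha_k)\frac{d^k}{\lambda_k}, \tag{3.1}$$

$$4\|\xi^k\|^2\le\sigma^2\big(\|v^k\|^2+t_k^2\|d^k\|^2\big). \tag{3.2}$$

*Step 2.* Stop if $v^k=0$. Otherwise put

$$z^{k+1}=z^k-\rho_k\frac{\langle v^k,d^k\rangle}{\|v^k\|^2}\,v^k, \tag{3.3}$$

increase $k$ by one and repeat Step 1.

Adding the equations in (3.1) gives $2\xi^k=v^k-t_kd^k$, as noted in [5]. Substituting this into (3.2) and expanding the square turns (3.2) into

$$2t_k\langle v^k,d^k\rangle\ge(1-\sigma^2)\big(\|v^k\|^2+t_k^2\|d^k\|^2\big). \tag{3.4}$$

Subtracting the same equations gives $g^k-w^k=(2-\alpha_k)d^k/\lambda_k$, that is,

$$2w^k=v^k-(2-\alpha_k)\frac{d^k}{\lambda_k}. \tag{3.5}$$

**Example 3.1.** Let $X=H=\mathbb R$, $f=0$, $T(x)=\{x\}$ and $z^0=1$, and suppose that Step 1 has a solution. Then $g^0=0$, so (3.5) gives $v^0=w^0=-(2-\alpha_0)d^0/\lambda_0$. Thus $\langle v^0,d^0\rangle\le0$, and (3.4) forces $v^0=d^0=0$. This says that $x^0=0$ and $x^0=1$. Hence Step 1 has no solution, although the hypotheses of [5, Theorem 3.1] hold.

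The existence argument in [5] in fact addresses only the sum of the two equations. This suggests the following relaxation, which is a hybrid method of the type studied in [1–4].

**Algorithm 3.2.** Proceed as in Algorithm 3.1, but in Step 1 require only that $x^k\in X$, $g^k\in\partial(f+\psi_X)(x^k)$ and $w^k\in T(x^k)$ satisfy (3.4).

Every run of Algorithm 3.1 is a run of Algorithm 3.2. The next theorem shows that the latter can always be continued. It is not used in the convergence proofs. Its proof follows the plan of [5, Theorem 3.1], with Lemma 2.1 supplying the semicontinuity, and uses three classical facts. Here $C,K\subset H$ are nonempty, convex and weakly compact.

- *Eberlein–Šmulian theorem.* A bounded, weakly sequentially closed subset of $H$ is weakly compact.
- *Ky Fan's inequality* [10]. If $h:C\times C\to\mathbb R$ is weakly upper semicontinuous in its first variable, convex in its second and zero on the diagonal, then $h(x,\cdot)\ge0$ for some $x\in C$.
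- *Minimax theorem* [11]. If $\ell:K\times C\to\mathbb R$ is affine and weakly continuous in its first variable and convex in its second, then $\max_K\inf_C\ell=\inf_C\max_K\ell$.

**Theorem 3.1.** Let $S\ne\emptyset$, and let $T$ be pseudomonotone with respect to $f$ and weakly upper semicontinuous with weakly compact convex values. For every $z\in H$ and $t>0$ there are $x\in X$, $w\in T(x)$ and $g\in\partial(f+\psi_X)(x)$ with $g+w=t(z-x)$. In particular, Step 1 of Algorithm 3.2 is always solvable.

*Proof.* Fix $x^*\in S$ and $r>\|x^*-z\|$. Set $C=\{x\in X:\|x-z\|\le r\}$ and

$$L(x,w,y)=\langle w+t(x-z),y-x\rangle+f(y)-f(x),\qquad h(x,y)=\max_{w\in T(x)}L(x,w,y).$$

The continuous concave function $x\mapsto\langle x-z,y-x\rangle$ is weakly upper semicontinuous. Together with Lemma 2.1, applied to maximizers $w^k$, this shows that each set $\{x\in C:h(x,y)\ge a\}$ is weakly sequentially closed, hence weakly compact. Ky Fan's inequality gives $x\in C$ with $h(x,\cdot)\ge0$ on $C$. The minimax theorem then gives $w\in T(x)$ with $L(x,w,\cdot)\ge0$ on $C$.

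Pseudomonotonicity yields $\langle w,x^*-x\rangle+f(x^*)-f(x)\le0$. So $L(x,w,x^*)\ge0$ implies $\langle x-z,x^*-x\rangle\ge0$, whence $\|x-z\|\le\|x^*-z\|<r$. Thus $x$ is a local, and therefore global, minimizer on $X$ of the convex function $L(x,w,\cdot)$. This means that $t(z-x)-w\in\partial(f+\psi_X)(x)$. Finally, (3.4) holds whenever $v^k=t_kd^k$. ∎

## 4 Preliminary results for the iterates

From here on we use the following assumptions, each implied by its namesake in [5].

$(A_1)$ $S\ne\emptyset$.

$(A_2)$ $f$ is convex, lower semicontinuous and finite on $X$.

$(A_3)$ $T$ is pseudomonotone with respect to $f$ and weakly upper semicontinuous, and its values are weakly compact and convex.

$(A_4)$ $\sigma\in[0,1)$, $\alpha_k\in(0,2)$, $\underline\lambda:=\inf_k\lambda_k>0$ and $0<\inf_k\rho_k\le\sup_k\rho_k<2$.

For both algorithms, the subgradient inequality for $g^k$ reads

$$\langle w^k,y-x^k\rangle+f(y)-f(x^k)\ge\langle v^k,y-x^k\rangle,\qquad\forall y\in X. \tag{4.1}$$

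**Theorem 4.1.** Assume $(A_1)$–$(A_4)$. Along any infinite run of either algorithm, $\|z^k-x^*\|$ converges for every $x^*\in S$, and $d^k\to0$ and $v^k\to0$ in norm. In particular, $\{z^k\}$ and $\{x^k\}$ are bounded and have the same weak accumulation points, all of which lie in $X$.

*Proof.* Put $\delta_k=\langle v^k,d^k\rangle/\|v^k\|$. The sum of squares in (3.4) is at least $2t_k\|v^k\|\|d^k\|$, and it is also at least $\|v^k\|^2$. Since $t_k\le2/\underline\lambda$, we get

$$\delta_k\ge(1-\sigma^2)\max\big\{\|d^k\|,\ \underline\lambda\|v^k\|/4\big\}. \tag{4.2}$$

Let $x^*\in S$. By pseudomonotonicity, the left side of (4.1) is nonpositive at $y=x^*$. Hence $\langle v^k,x^k-x^*\rangle\ge0$, that is, $\langle v^k,z^k-x^*\rangle\ge\delta_k\|v^k\|$. As (3.3) says that $z^{k+1}=z^k-\rho_k\delta_kv^k/\|v^k\|$, it follows that

$$\|z^{k+1}-x^*\|^2\le\|z^k-x^*\|^2-\rho_k(2-\rho_k)\delta_k^2.$$

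So $\|z^k-x^*\|$ converges, and $\delta_k\to0$ by $(A_4)$. Now (4.2) gives $d^k\to0$ and $v^k\to0$. ∎

## 5 Convergence analysis

The next statement contains [5, Theorems 5.1–5.4].

**Theorem 5.1.** Assume $(A_1)$–$(A_4)$. If Algorithm 3.1 stops in Step 2 at index $k$, then $x^k\in S$. Along any infinite run, $\{x^k\}$ and $\{z^k\}$ converge weakly to the same point of $S$.

*Proof.* If $v^k=0$, then (4.1) says that $x^k\in S$. Suppose now that the run is infinite.

*Weak accumulation points are solutions.* By (3.5) and Theorem 4.1, $w^k\to0$ in norm. Let $x^{k_j}\rightharpoonup\hat x$. Proposition 2.1 gives $0\in T(\hat x)$. Both inner products in (4.1) tend to zero, so

$$f(y)\ge\liminf_jf(x^{k_j})\ge f(\hat x),\qquad\forall y\in X.$$

Thus $\hat x$ solves (1.1) with $w^*=0$.

*There is only one such point.* This is Opial's argument [12]. Let $p,q$ be weak accumulation points of $\{z^k\}$. Both belong to $S$, so by Theorem 4.1 the sequence

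$$2\langle z^k,p-q\rangle=\|z^k-q\|^2-\|z^k-p\|^2+\|p\|^2-\|q\|^2$$

converges. Computing its limit along the two subsequences gives $\langle p,p-q\rangle=\langle q,p-q\rangle$, so $p=q$. The bounded sequence $\{z^k\}$ therefore converges weakly to a point of $S$, and $x^k=z^k-d^k$ has the same weak limit. ∎

**Remark 5.1.** The proof shows that Algorithm 3.1 can have an infinite run only if some minimizer of $f$ on $X$ is a zero of $T$. By Theorem 3.1, Algorithm 3.2 can be carried out on every problem satisfying $(A_1)$–$(A_3)$.

**Theorem 5.2.** Under $(A_1)$–$(A_4)$, the conclusions of Theorem 5.1 hold for Algorithm 3.2.

*Proof.* Equation (3.5) was used only to show that weak accumulation points are solutions, so only that paragraph must be replaced. Let $x^{k_j}\rightharpoonup\hat x$. By Lemma 2.1, (4.1) and Theorem 4.1, there is $\hat w\in T(\hat x)$ with

$$\langle\hat w,y-\hat x\rangle+f(y)-f(\hat x)\ge\liminf_j\,\langle v^{k_j},y-x^{k_j}\rangle=0,\qquad\forall y\in X.$$

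Hence $\hat x\in S$. ∎

**Remark 5.2.** The arguments above also avoid two gaps in the original convergence proof.

(i) The proof of [5, Theorem 5.2] derives $d^k\to0$ from a bound on $\alpha_k\|d^k\|$, although $\alpha_k$ may tend to zero. Estimate (4.2) does not involve $\alpha_k$.

(ii) The proof of [5, Theorem 5.3] uses a marginal function theorem that requires the maximized function to be jointly upper semicontinuous. Already for $f=0$, the function $(x,w)\mapsto\langle w,y-x\rangle$ lacks this property in the weak topology of an infinite-dimensional space. For an orthonormal sequence $\{e_k\}$ and $y=0$, it equals $1$ at $(e_k,-e_k)$ and $0$ at the weak limit $(0,0)$.
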